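# Incentive Compatible Auctions for Optimal Auto-bidders and General Ad Formats

Claude

*Autonomous unpublished manuscript*

## Abstract

Alimohammadi, Mehta and Perlroth call an auction *auto-bidding incentive compatible* (AIC) if no advertiser gains by misreporting its budget or its target cost-per-acquisition (tCPA) to its auto-bidder. First and second price auctions fail this test when auto-bidders bid optimally. First price passes it when auto-bidders are forced to bid uniformly, which is suboptimal for them. We show that a different auction makes this restriction unnecessary, at almost no cost in efficiency.

We study exact equilibria among auto-bidders with complete information. Each query is open to at least two advertisers, all with positive value for it, and may have any convex, downward-closed set of feasible allocations. For every $\varepsilon>0$ we give a prior-free randomized auction in which each auto-bidder submits a bid and a forecast of one rival's bid. With unrestricted auto-bidders, it has a unique equilibrium and is AIC, even against coalitions. It obtains a $1-\varepsilon$ fraction of first-best welfare and revenue when all advertisers have tCPA constraints, and a $1-\varepsilon$ fraction of optimal Nash welfare when all have budgets. For single-slot queries we obtain uniqueness, AIC and the same efficiency with one ordinary bid per query.

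The main tool is an equivalence theorem that turns uniform bidding into optimal behavior for a broad class of non-truthful auctions. We also prove a partial converse: under uniform bidding, exact welfare maximization and regularity conditions on prices, AIC across all formats forces pay-your-bid pricing.

## 1 Introduction

An advertiser who uses auto-bidding states a constraint, and an agent bids for it on every query. A change in the stated constraint moves the equilibrium among all the agents. An advertiser may therefore receive more by offering to pay less.

Alimohammadi, Mehta and Perlroth [4] formalized this problem. They showed that neither the second price auction (SPA) nor the first price auction (FPA) is AIC. Their one positive result for all markets concerns FPA with *uniform bidding*, where each agent must bid a constant times its value. That rule also maximizes welfare for tCPA advertisers [9]. But uniform bidding is not a best response in FPA, so these guarantees require the agents to serve their clients suboptimally. With optimal agents, SPA and FPA lose AIC and can also lose half of the welfare [3, 14].

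This leaves a design question. Can an auction have the incentives and efficiency of uniform first-price bidding when every auto-bidder is free to optimize? We answer yes, in the complete information model of [4], provided that each query has two interested advertisers. The second one's value may be arbitrarily small. The answer also covers position auctions and pages that combine ads of different sizes.

### 1.1 Main Results

Unless stated otherwise, each query is open to at least two advertisers, and all of them have positive value for it. Our auctions are never told values or constraints.

**AIC for general formats.** The *forecast auction* asks each auto-bidder for a bid and a forecast of one rival's bid. It is truthful in the bid, so uniform bidding is optimal. Yet in equilibrium everyone pays the same fixed fraction of their own bid per click. For any number of advertisers and any convex, downward-closed formats, the equilibrium is unique and no coalition gains by misreporting constraints (Theorem 4.1). The equilibrium attains:

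- $1-\varepsilon$ of first-best welfare and revenue, if all advertisers have tCPA constraints;
- $1-\varepsilon$ of optimal Nash welfare, if all have budgets;
- $(1-\varepsilon)/2$ of optimal liquid welfare, for general constraints. No auction improves on the factor $2$ as the number of advertisers grows (Proposition A.1).

Uniqueness, AIC and the last bound also hold when some queries have only one advertiser (Remark 3.5).

**Uniform bidding can be made optimal.** Take an auction whose allocation is positive, continuous and monotone in one's own bid, and whose prices lie strictly between truthful prices and pay-your-bid prices. Scale it by a factor arbitrarily close to one. Its pacing equilibria are then exactly the unrestricted equilibria of a forecast auction (Theorem 4.2).

**Almost first price is not enough.** Under uniform bidding, a welfare-maximizing auction with regular prices can be AIC across all formats only if, for each outcome, a winner pays a fixed multiple of its own bid (Theorem 4.3). For example, adding any VCG component to pay-your-bid pricing destroys AIC. This is why Theorem 4.2 matches prices exactly.

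**One bid suffices for one slot.** The *quota auction* takes ordinary scalar bids. It is symmetric and scale-invariant, and it always allocates. With unrestricted auto-bidders it has a unique pure equilibrium, is AIC, and meets the three efficiency bounds above (Theorem 5.1).

| Auction | Format | Auto-bidders | AIC | tCPA welfare guarantee |
|---|---|---|---|---|
| SPA, FPA [3, 4, 14] | single slot | optimal | no | $1/2$ |
| FPA [4, 9] | single slot | forced uniform | yes | $1$ |
| Forecast auction | general | optimal | yes | $1-\varepsilon$ |
| Quota auction | single slot | optimal | yes | $1-\varepsilon$ |

*Table 1. The welfare guarantees in the last two rows use Assumption 3.1.*

As in [4], auto-bidders know the bids they face, and advertisers misreport only constraints. We make no claim about misreported values, split campaigns, approximate equilibria or running time.

### 1.2 Related Work

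The closest results impose uniform bidding or give the values to the mechanism. Conitzer et al. [7] introduced first-price pacing equilibria and established their monotonicity and their Eisenberg–Gale structure. The AIC result of [4] builds on this. Liu, Shen and Wang [16] show that, with public values, the corresponding market-clearing mechanism is truthful in budgets and targets and earns half of first-best revenue. Afiouni and Kroer [2] and Xie et al. [22] study first-price pacing beyond a single slot, the latter through a smoothed convex potential. Our potential argument in Section 4 and comparison argument in Section 5 follow this line of work. Our contribution is to obtain such outcomes from optimizing agents. Strategic reports of constraints are also studied in [10, 13].

The paper [4] further states that no symmetric, scale-invariant, always-allocating truthful auction is AIC. We do not use that statement, and neither of our auctions is in that class.

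For optimal auto-bidders, the price of anarchy is $2$ in SPA and FPA with tCPA constraints [3, 14]. Randomization improves this for two bidders [14, 15, 17], as do value signals held by the seller [5, 9]. Thang [20] reports efficiency tending to one, as the number of bidders grows, for a modified proportional mechanism. Liaw, Mehta and Perlroth [14] prove a lower bound tending to $2$ for randomized auctions. It concerns approximate equilibria, permits zero values, and assumes scalar bids with prices nondecreasing in every bid, so it does not apply here.

Using one agent's knowledge to price another is an old idea [8]. Prices set by neighbors appear in Walker [21], messages containing a forecast in Healy and Mathevet [12], and small lotteries that create strict incentives in Abreu and Matsushima [1]. The forecast auction draws on all three. The quota auction uses a quasi-proportional allocation [15, 18]. Its reward to losers for bidding high resembles the premium in the Amsterdam auction [11].

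## 2 Warm Up: A Truthful Auction That Charges Almost Your Bid

Two interested advertisers per query do not by themselves give efficiency. Take two queries and two advertisers with target $1$ and values $(1,\zeta)$ and $(\zeta,1)$, for small $\zeta>0$. In SPA it is an equilibrium for the first to bid very high and the second to bid its values. The first gets its favorite query almost free and spends the savings on the other. Welfare is $1+\zeta$ rather than $2$.

We want to remove such bargains while keeping truthful bids optimal. Consider one query with room for both ads, where VCG charges nothing. Ask each advertiser for a bid and a forecast of the other's bid. If you bid $b$ and your rival forecasts $r$, show your ad with probability

$$
h_{r,k}(b)=\begin{cases}(1-\delta)(b/r)^k,& b\le r,\\ 1-\delta r/b,& b\ge r,\end{cases}\tag{1}
$$

and charge Myerson's price [19]. Here $k>0$ and $\delta\in(0,1)$.

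The function $h_{r,k}$ is strictly increasing, so a profit maximizer with value $w$ bids $w$ whatever $r$ is. Let a wrong forecast slightly scale down the forecaster's own allocation and payment. Your rival then chooses $r=w$. You are shown with probability $1-\delta$ and pay $\frac{k}{k+1}w$ per showing.

When ads compete for space, a fixed $k$ gives prices that are only approximately proportional to bids. Section 4 chooses $k$ to make them exactly proportional. Section 5 lets the losing bids themselves act as forecasts.

## 3 Model

There are $n\ge2$ advertisers. The query set $Q$ is either finite, with counting measure, or $[0,1]$, with Lebesgue measure. All functions are measurable, and we identify functions that agree almost everywhere.

The *format* of query $q$ consists of a set $A(q)$ of eligible advertisers and a set $X(q)\subseteq[0,1]^{A(q)}$ of feasible vectors of expected clicks. The set $X(q)$ is compact, convex and downward closed, and $\bar x_a(q):=\max_{x\in X(q)}x_a>0$ for each $a\in A(q)$. A single slot corresponds to $X(q)=\{x\ge0:\sum_ax_a\le1\}$. We assume that countably many formats occur.

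Advertiser $a$ is eligible on a set of positive measure. Its value per click $v_a(q)$ is integrable, and is zero where $a$ is not eligible. Put $\bar V_a=\int v_a\,dq$.

**Assumption 3.1.** For every query, $|A(q)|\ge2$ and $v_a(q)>0$ for all $a\in A(q)$.

An auction sees the format of a query and one message from each eligible auto-bidder. It returns $x(q)\in X(q)$ and expected payments $p_a(q)\ge0$. Its parameters may depend on $n$ and $\varepsilon$. Write
$$V_a=\int v_a(q)x_a(q)\,dq,\qquad P_a=\int p_a(q)\,dq .$$

### Advertisers

A *constraint* is a continuous nondecreasing function $C_a:[0,\infty)\to[0,\infty)$ such that
$$D_a(V):=C_a(V)/V$$
is positive and nonincreasing for $V>0$. The advertiser's payoff is $V_a$ if $P_a\le C_a(V_a)$, and $-\infty$ otherwise. Examples are a budget $C_a(V)=B_a$, a tCPA constraint $C_a(V)=T_aV$, their sum and their minimum. An advertiser may report any constraint, including one of a different kind from its true one.

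### Auto-bidder agents

A strategy assigns a message to each query on which the advertiser is eligible. A *best response* maximizes $V_a$ over all strategies, subject to the reported constraint, with the other strategies fixed. An *equilibrium* is a profile of best responses.

For an auction with scalar bids, a *pacing equilibrium* is a vector $\mu\in\mathbb R^n_{>0}$ such that the bids $\mu_av_a(q)$ make every reported constraint tight. This is the usual model of uniform bidding with uncapped multipliers. It need not be an equilibrium.

### Incentive compatibility and efficiency

**Definition 3.2.** An auction is *AIC* if the following holds in every market, for every advertiser and all reports of the others. The advertiser's payoff in any equilibrium after a truthful report is at least its payoff in any equilibrium after another report.

Call an outcome *$\varepsilon$-efficient* if $V_a>0$ and $P_a=C_a(V_a)$ for all $a$, and
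$$
(1-\varepsilon)\sum_a\frac{P_a}{V_a}V_a^*\le\sum_aP_a \tag{2}
$$
for the value vector $V^*$ of every feasible allocation. The *liquid welfare* of an allocation is $\sum_aC_a(V_a)$. Its optimum, $\mathrm{OPT}$, also bounds the revenue of any outcome that respects the constraints.

**Proposition 3.3.** In an $\varepsilon$-efficient outcome, revenue equals liquid welfare. Moreover:

1. With tCPA advertisers, both are at least $(1-\varepsilon)\mathrm{OPT}$.
2. With budget advertisers and $B=\sum_aB_a$, the Nash welfare $\prod_aV_a^{B_a/B}$ is at least $1-\varepsilon$ times its optimum.
3. With general constraints, liquid welfare is at least $\frac{1-\varepsilon}{2}\mathrm{OPT}$.

*Proof.* Part 1 is (2) with $P_a/V_a=T_a$. For part 2, the AM–GM inequality and (2) give
$$\prod_a(V_a^*/V_a)^{B_a/B}\le\sum_a\frac{B_a}{B}\frac{V_a^*}{V_a}\le\frac1{1-\varepsilon}.$$
For part 3, note that $C_a(V_a^*)\le P_a$ if $V_a^*\le V_a$, and $C_a(V_a^*)\le(P_a/V_a)V_a^*$ otherwise. Hence $\sum_aC_a(V_a^*)\le(1+\frac1{1-\varepsilon})\sum_aP_a$. ∎

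Both constructions use the following description of best responses.

**Lemma 3.4.** Fix the strategies of $a$'s rivals. Suppose that for each $\mu>0$ there is a strategy $s^\mu$, with value $V(\mu)$ and payment $P(\mu)$, such that:

1. on almost every eligible query, $s^\mu(q)$ is the only message maximizing $\mu v_a(q)x_a-p_a$;
2. $V(\cdot)$ and $P(\cdot)$ are continuous, and $P(\mu)<\mu V(\mu)$;
3. each strategy has value less than $V(\mu)$ for all sufficiently large $\mu$.

Then the best responses are exactly the strategies $s^\mu$ with $P(\mu)=C_a(V(\mu))$.

*Proof.* If $\mu\le D_a(\bar V_a)$, then $P(\mu)<\mu V(\mu)\le C_a(V(\mu))$, so $s^\mu$ is feasible.

Let $s$ be a best response, with value $V$ and payment $P$. The set $\{\mu:V(\mu)\le V\}$ contains all small $\mu$ and is bounded. By continuity it has a largest element $\mu$, and $V(\mu)=V$. Every larger multiplier gives more value and must be infeasible. Taking a limit gives $P(\mu)\ge C_a(V)\ge P$. Therefore $\mu V-P\ge\mu V(\mu)-P(\mu)$. Condition 1 forces $s=s^\mu$, and so the constraint is tight.

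Conversely, suppose $P(\mu)=C_a(V(\mu))$. Then $\mu>D_a(V(\mu))$ by condition 2. By condition 1, any strategy with value $V>V(\mu)$ pays at least
$$P(\mu)+\mu\,(V-V(\mu))>D_a(V(\mu))\,V\ge C_a(V),$$
so it is infeasible. ∎

**Remark 3.5 (Uncontested queries).** If $A(q)=\{a\}$, give $a$ the allocation $\bar x_a(q)$ for free. Such queries contribute a fixed value $V_a^0$. On the other queries the advertiser faces $V\mapsto C_a(V_a^0+V)$, which is again a constraint. Thus the uniqueness and incentive statements below, and part 3 of Proposition 3.3, do not need $|A(q)|\ge2$. We claim parts 1 and 2 only under Assumption 3.1.

## 4 Forecast Auctions

**Theorem 4.1.** For every $n\ge2$ and $\varepsilon\in(0,1)$ there is an auction, with messages consisting of a bid and a forecast, that has the following properties in every market satisfying Assumption 3.1.

1. For any fixed forecasts it is truthful in the bids, and no one pays more than their bid per click.
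2. Every profile of reports has exactly one equilibrium. Its bids are uniform, and it is $\varepsilon$-efficient for the reported constraints.
3. It is AIC. More strongly, no coalition can misreport so that no member loses and some member gains.

Uniqueness extends to mixed and correlated equilibria (Proposition A.2).

### 4.1 Proof of Theorem 4.1

Step 1 converts pacing equilibria of a base auction into equilibria among optimal auto-bidders. Step 2 chooses the base auction. Step 3 analyzes its pacing equilibria.

#### Step 1: Making uniform bidding optimal

A *base auction* gives, for each format and each vector $b$ of positive bids, a feasible allocation $x(b)$ and payments $p(b)$. We require $x_a$ to be positive, continuous in $b_a$ and nondecreasing in $b_a$. We also require
$$
b_ax_a(b)-\int_0^{b_a}x_a(z,b_{-a})\,dz\;<\;p_a(b)\;<\;b_ax_a(b).\tag{3}
$$
The lower bound is Myerson's price and the upper bound is the pay-your-bid price.

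Fix $\delta\in(0,1)$, and arrange the eligible advertisers of each query in a cycle. Let $a^+$ and $a^-$ be the successor and predecessor of $a$. Both differ from $a$. In the *forecast auction*, auto-bidder $a$ submits a bid $b_a>0$ and a forecast $f_a>0$ of $b_{a^+}$.

To define $a$'s outcome, put $r=f_{a^-}$ and let $k>0$ solve
$$
\int_0^r(z/r)^k\,x_a(z,b_{-a})\,dz=r\,x_a(r,b_{-a})-p_a(r,b_{-a}).\tag{4}
$$
As $k$ goes from $0$ to $\infty$, the left side decreases continuously and strictly from $\int_0^rx_a(z,b_{-a})\,dz$ to $0$. By (3) the right side lies strictly between these limits. So $k$ exists and is unique, and it is a measurable function of the rivals' messages alone.

With $h_{r,k}$ as in (1), set
$$
Y_a(z)=h_{r,k}(z)\,x_a(z,b_{-a}),\qquad g_a=1-\delta+\delta\min\Big\{\frac{f_a}{b_{a^+}},\frac{b_{a^+}}{f_a}\Big\}.
$$
Advertiser $a$ receives $g_aY_a(b_a)$ and pays
$$g_a\Big(b_aY_a(b_a)-\int_0^{b_a}Y_a(z)\,dz\Big).$$
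The allocation is at most $x(b)$ in each coordinate, so it is feasible. The payment per click lies in $[0,b_a]$.

**Theorem 4.2 (Equivalence).** For any base auction, the forecast auction is truthful in the bids for any fixed forecasts. Under Assumption 3.1, its equilibria are exactly the profiles
$$b_a(q)=\mu_av_a(q),\qquad f_a(q)=b_{a^+}(q),$$
where $\mu$ is a pacing equilibrium of the auction $\big((1-\delta)x,(1-\delta)p\big)$. Corresponding equilibria have the same allocation and payments on each query.

*Proof.* Fix the rivals' messages on a query. The function $Y_a$ is positive, continuous and strictly increasing, and it does not depend on $a$'s message. With value $w>0$ per click, $a$'s profit is
$$
g_a\left[\int_0^wY_a(z)\,dz-\int_{b_a}^w\big(Y_a(z)-Y_a(b_a)\big)dz\right].
$$
The second integral is positive unless $b_a=w$, which proves truthfulness. The first integral is positive. Also $0<g_a\le1$, with $g_a=1$ only if $f_a=b_{a^+}$. So the unique profit-maximizing message is $(w,b_{a^+})$, and it earns positive profit.

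Apply Lemma 3.4 with $s^\mu=(\mu v_a,b_{a^+})$. We have just shown condition 1 and $P(\mu)<\mu V(\mu)$. Continuity follows from dominated convergence. Finally, $V(\mu)$ increases to $\int v_a\sup_zY_a(z)\,dq$, which exceeds the value of each strategy because $Y_a$ is strictly increasing.

A profile is therefore an equilibrium exactly when bids are uniform, forecasts are correct and constraints are tight. With correct forecasts, $g_a=1$ and $r=b_a$. The allocation is then $(1-\delta)x_a(b)$, and by (4) the payment is
$$(1-\delta)\big[b_ax_a(b)-\big(b_ax_a(b)-p_a(b)\big)\big]=(1-\delta)p_a(b).\qquad∎$$

#### Step 2: A smooth pay-your-bid base auction

Let $\delta=\varepsilon/3$ and $\theta=1-\delta/(2n)$. Fix a format and put $H(b)=\max_{x\in X}b\cdot x$. Let the $\xi_a$ be independent and uniform on $[1-\delta,1]$, and write $\circ$ for the coordinatewise product. Define the convex function
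$$
\Phi(b)=(1-\delta)\,\mathbb E\,H(\xi\circ b)+\frac\delta n\,b\cdot\bar x .
$$

The function $H$ is convex and Lipschitz. It is differentiable at almost every $u$, and its gradient there is the unique maximizer $x^*(u)$. For $b>0$ the vector $\xi\circ b$ has a density. By dominated convergence $\Phi$ is differentiable at every $b>0$, and by convexity its gradient is continuous. The base auction is
$$
x(b)=\nabla\Phi(b)=(1-\delta)\,\mathbb E\big[\xi\circ x^*(\xi\circ b)\big]+\frac\delta n\bar x,\qquad p_a(b)=\theta\,b_ax_a(b).
$$

We check the requirements. Convexity and downward closure put both the expectation and $\bar x/n$ in $X$, so $x(b)\in X$. Convexity of $\Phi$ makes $x_a$ nondecreasing in $b_a$. Since $\frac\delta n\bar x_a\le x_a\le\bar x_a$, Myerson's price is at most $(1-\frac\delta n)b_ax_a(b)$, which gives (3).

We also record that
$$
b\cdot x(b)=\Phi(b)\ge(1-\delta)^2H(b).\tag{5}
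$$

Let the auction of Theorem 4.1 be the forecast auction for this base. Part 1 follows from Step 1.

#### Step 3: Equilibrium and incentives

For $\mu>0$ define
$$\Psi(\mu)=(1-\delta)\int\Phi_q(\mu\circ v(q))\,dq,$$
where $\Phi_q$ is the function for the format of $q$. This function is convex and, by dominated convergence, continuously differentiable. It does not depend on the reports.

With uniform bids and correct forecasts, the value vector is $V(\mu)=\nabla\Psi(\mu)$ and the payments are $P_a=\theta\mu_aV_a(\mu)$. By Theorem 4.2, equilibria correspond to solutions of
$$
\theta\mu_a=D_a(V_a(\mu))\quad\text{for all }a,\tag{6}
$$
where $D_a$ comes from the reported constraint.

*Existence.* We always have $\underline V_a\le V_a(\mu)\le\bar V_a$, where $\underline V_a=(1-\delta)\frac\delta n\int v_a\bar x_a\,dq>0$. So $\mu\mapsto(D_a(V_a(\mu))/\theta)_a$ maps the box $\prod_a[D_a(\bar V_a)/\theta,\,D_a(\underline V_a)/\theta]$ continuously into itself. Brouwer's theorem gives a solution of (6).

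*Incentives and uniqueness.* Let $\mu$ be an equilibrium in which a coalition $S$ reports truthfully. Let $\mu'$ be an equilibrium after $S$ changes its reports. Write $V=V(\mu)$ and $V'=V(\mu')$, and suppose no member of $S$ is worse off. We claim that
$$
(\mu'_a-\mu_a)(V'_a-V_a)\le0\quad\text{for every }a.\tag{7}
$$
For $a\notin S$, equation (6) holds at both points with the same nonincreasing $D_a$. For $a\in S$, we have $V'_a\ge V_a$ and the true constraint holds at $\mu'$. Hence $\theta\mu'_a\le D_a(V'_a)\le D_a(V_a)=\theta\mu_a$. This proves (7).

Convexity gives
$$\Psi(\mu')\ge\Psi(\mu)+V\cdot(\mu'-\mu),\qquad\Psi(\mu)\ge\Psi(\mu')+V'\cdot(\mu-\mu').$$
The two slacks sum to $(\mu'-\mu)\cdot(V'-V)$, which is at most zero by (7). So both inequalities are equalities. The first then shows that $V$ is also a subgradient of $\Psi$ at $\mu'$. Differentiability gives $V'=V$.

Thus no member gains, which proves part 3. Taking $S=\emptyset$ shows that $V$ is the same in all equilibria, and (6) then determines $\mu$.

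*Efficiency.* For any feasible value vector $V^*$, inequality (5) gives
$$\sum_a\mu_aV_a\ge(1-\delta)^3\int H_q(\mu\circ v(q))\,dq\ge(1-\varepsilon)\sum_a\mu_aV_a^*.$$
Multiplying by $\theta$ yields (2). This completes the proof of Theorem 4.1. ∎

### 4.2 A Necessary Condition for Incentive Compatibility

Step 3 used exact proportionality between prices and bids. We now show that, for welfare-maximizing allocations, even a slight dependence on rivals' bids breaks AIC.

Consider formats whose feasible sets are polytopes, and an allocation that maximizes $b\cdot x$. A *cell* is the set of positive bid vectors at which a given vertex is the unique maximizer. It is an open convex cone. Call a pricing rule *regular* if:

- it depends only on the format and bids, and is invariant under renaming advertisers;
- it is homogeneous of degree one and continuous on each cell;
- $p_a=0$ where $x_a=0$, and $p_a$ is positive and strictly increasing in $b_a$ where $x_a>0$.

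**Theorem 4.3.** Consider the welfare-maximizing allocation with a regular pricing rule. Suppose it is AIC for budget advertisers in all markets with polytope formats that satisfy Assumption 3.1, where pacing equilibria replace equilibria in Definition 3.2. Then on each cell, each payment $p_j$ is a constant multiple of $b_j$.

For example, $\lambda\cdot(\text{pay-your-bid})+(1-\lambda)\cdot\text{VCG}$ is regular for every $\lambda\in(0,1)$, so it is not AIC in this sense.

*Proof.* By homogeneity it suffices to show that $p_j$ depends only on $b_j$ within a cell. Suppose not. Two points of a cell with the same $b_j$ can be joined inside it by short moves along the other coordinates. So there are $a\ne j$, a bid vector $b$ and $d\in(\frac12,1)$ such that $b$ and $(db_a,b_{-a})$ lie in one cell and give different values of $p_j$.

We build a market with two multiplier vectors. In the *old* one all multipliers are $1$. In the *new* one, $a$ uses $d$ and each $i\ne a$ uses some $\nu_i$. Let $\Delta_i$ be $i$'s new payment minus its old payment on the queries built so far.

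*Moving $j$'s multiplier.* Start with one query of the given format, with values $b$. Add a single-slot query for which $a$ has value $2K$ and a new advertiser has value $K$. Choose $K$ so large that $\Delta_a<0$ at $\nu=\mathbf 1$.

On a small closed cube around $\mathbf 1$, the old and new allocations agree, $\Delta$ is continuous in $\nu$, $\Delta_a<0$ and $\Delta_j\ne0$. For large $M$, the map $\nu\mapsto(1-\Delta_i(\nu)/M)_{i\ne a}$ sends the cube into itself. A fixed point satisfies
$$
\Delta_i+M_i(\nu_i-1)=0\quad\text{for all }i\ne a,\tag{8}
$$
with $M_i=M>0$. In particular $\nu_j\ne1$.

*Turning the move into a gain.* Add a new advertiser $\ell$ and a query that shows either two small ads or one large ad. If $\nu_j>1$, the small ads belong to $a$ and $j$, and the large one to $\ell$. If $\nu_j<1$, the small ads belong to $a$ and $\ell$, and the large one to $j$. The values are
$$v_j=\zeta,\qquad v_\ell=\zeta\,\frac{1+\nu_j}2,\qquad v_a=\zeta\,\frac{|\nu_j-1|}4 .$$
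Choose $\nu_\ell\ne1$ close to $1$ and on the same side of $1$ as $\nu_j$. The large ad wins under the old multipliers, and the small ads win under the new ones.

Hence $\Delta_\ell$ and $\nu_\ell-1$ have opposite signs, and (8) holds for $\ell$ with some $M_\ell>0$. For small $\zeta>0$, the signs of $\Delta_a$ and $\Delta_j$ are unchanged. We can therefore restore (8) for $j$ by adjusting $M_j>0$.

*Balancing the budgets.* Give every $i\ne a$ a twin with the same old and new multipliers. Copy the three queries, keeping $a$ and replacing everyone else by their twins. For each pair of twins, add two single-slot queries with values proportional to $(2,1)$ and $(1,2)$. Scale these so that each twin pays $M_i$ on them under the old multipliers. By homogeneity each pays $M_i\nu_i$ under the new ones.

By (8), every advertiser other than $a$ now has the same positive total payment under both vectors. Let all true budgets be the old payments. The old vector is then a pacing equilibrium for truthful reports. The new vector is a pacing equilibrium when $a$ reports its new, smaller payment as its budget. In it, $a$ keeps its previous allocation and also wins two small ads. This contradicts AIC. ∎

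## 5 Single-Slot Auctions with Ordinary Bids

We return to the single-slot queries of [4] and remove the forecasts. Each bidder is offered a small probability of winning for free, but must bid close to the top bid to claim it. The losers' bids then hold up the winner's price.

Set
$$\eta=\frac{\varepsilon}{n+1},\qquad\alpha=\eta^{-2},\qquad\beta(y)=\Big(\frac y{1-y}\Big)^{1/\alpha},\qquad c=\beta(\eta).$$
Eligible auto-bidders submit bids $b_a\ge0$. Put $m_a=(\sum_{j\ne a}b_j^\alpha)^{1/\alpha}$. The *quota auction* is
$$
x_a(b)=\frac{b_a^\alpha}{\sum_jb_j^\alpha},\qquad p_a(b)=m_a\int_\eta^{\max\{\eta,\,x_a(b)\}}\beta(y)\,dy .
$$
If all bids are zero, it allocates uniformly and charges nothing.

When $m_a>0$, the bid that wins with probability $y$ is $m_a\beta(y)$. So $p_a$ is Myerson's price with the charge for the first $\eta$ of probability waived. In particular $0\le p_a\le b_ax_a$.

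**Theorem 5.1.** Let $\varepsilon\in(0,1)$, and consider a market of single-slot queries satisfying Assumption 3.1. For every profile of reports, the quota auction has exactly one equilibrium, and it is $\varepsilon$-efficient for the reported constraints. The auction is AIC. More strongly, no coalition can misreport so that all its members gain.

### 5.1 Proof of Theorem 5.1

Step 1 reduces equilibria to one multiplier per advertiser. Step 2 compares outcomes at different multipliers. Step 3 draws the conclusions.

#### Step 1: Equilibrium bids

In equilibrium, all eligible bids are positive almost everywhere. Otherwise an auto-bidder could replace a zero bid by $cm_a$ where $m_a>0$, and by $v_a$ where $m_a=0$. This adds value at no cost.

Now fix $m_a>0$ and $w>0$, and view $wx_a-p_a$ as a function of the winning probability $y\in[0,1)$. Its derivative is $w$ for $y<\eta$. For $y>\eta$ the derivative is $w-m_a\beta(y)$, which decreases strictly to $-\infty$. The unique optimal bid is therefore $\max\{w,cm_a\}$, and it earns profit at least $\eta w$.

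Lemma 3.4 applies with $s^\mu=\max\{\mu v_a,cm_a\}$. Continuity follows from dominated convergence. Condition 3 holds because $V(\mu)\to\bar V_a$, while every bid gives $x_a<1$.

Thus equilibria are exactly the profiles in which all constraints are tight and, for some $\mu>0$,
$$
b_a=\max\{w_a,cm_a\},\qquad w_a:=\mu_av_a(q),\tag{9}
$$
on each query.

Put $\tau=(\sum_jb_j^\alpha)^{1/\alpha}$, so that $b_a=\tau x_a^{1/\alpha}$. The differences $b_a-cm_a$ and $x_a-\eta$ have the same sign. Hence (9) is equivalent to
$$
x_a=\max\{\eta,(w_a/\tau)^\alpha\},\qquad\sum_{a\in A(q)}\max\{\eta,(w_a/\tau)^\alpha\}=1.\tag{10}
$$
As $\tau$ grows, the sum decreases continuously from $\infty$ to $|A(q)|\eta<1$, and it does so strictly until it reaches that value. So (10) has a unique solution $\tau(w)$. This function is nondecreasing and homogeneous of degree one, hence continuous on positive vectors.

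Each $\mu$ therefore determines one bid profile, with continuous values $V_a(\mu)>0$ and payments $P_a(\mu)$. The profile is an equilibrium exactly when
$$L_a(\mu):=\frac{P_a(\mu)}{C_a(V_a(\mu))}=1\quad\text{for all }a.$$

#### Step 2: Comparing multipliers

In (10), every $x_a$ lies in $[\eta,1-\eta]$, because there are at least two bidders. Define
$$\varphi(x)=\frac1{\beta(x)}\int_\eta^x\beta(y)\,dy .$$
Then $p_a=b_a\varphi(x_a)=w_a\varphi(x_a)$. The second equality holds because either $b_a=w_a$, or $x_a=\eta$ and both sides vanish.

Since $\beta$ is increasing and $\beta'/\beta=1/(\alpha x(1-x))$, on $[\eta,1-\eta]$ we have
$$
\varphi(x)\le x-\eta\le(1-\eta)x,\qquad
\varphi'(x)=1-\frac{\varphi(x)}{\alpha x(1-x)}\ge1-\frac1{\alpha\eta}=1-\eta.\tag{11}
$$
So, at a fixed multiplier, extra value always costs at least as much per unit as the value already held.

**Lemma 5.2.** Let $\mu,\mu'>0$ and $\kappa=\mu'_a/\mu_a$.

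1. If $\kappa=\max_j\mu'_j/\mu_j$, then $V_a(\mu')\ge V_a(\mu)$ and $L_a(\mu')\ge\kappa L_a(\mu)$.
2. If $\kappa=\min_j\mu'_j/\mu_j$, then $V_a(\mu')\le V_a(\mu)$ and $L_a(\mu')\le\kappa L_a(\mu)$.

*Proof.* Part 2 is part 1 with $\mu$ and $\mu'$ exchanged. For part 1, use primes for quantities at $\mu'$. On each query where $a$ is eligible, $\tau'\le\kappa\tau$ and $w'_a=\kappa w_a$. By (10), $x'_a\ge x_a$, so $V'_a\ge V_a$.

The first bound in (11) gives $P_a\le(1-\eta)\mu_aV_a$. The second gives
$$
\frac{P'_a}{\kappa}=\mu_a\int v_a\varphi(x'_a)\,dq\ge P_a+(1-\eta)\mu_a(V'_a-V_a)\ge\frac{P_a}{V_a}V'_a .
$$
Thus $P'_a/V'_a\ge\kappa P_a/V_a$. Since $D_a(V'_a)\le D_a(V_a)$, we get $L_a(\mu')\ge\kappa L_a(\mu)$. ∎

We also need a revenue bound. In (10), $\tau\ge\max_aw_a$ and every bid is at least $\eta^{1/\alpha}\tau$. Hence $m_a\ge\eta^{1/\alpha}\tau$. Also $\beta(y)\ge\eta^{1/\alpha}$ for $y\ge\eta$. It follows that $p_a\ge\eta^{2/\alpha}\tau\,(x_a-\eta)$.

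Now $\eta^{2/\alpha}\ge1-2\eta^2\ln(1/\eta)\ge1-\eta$, and $(1-\eta)(1-n\eta)\ge1-\varepsilon$. Summing over bidders and integrating gives, for every $\mu>0$,
$$
\sum_aP_a(\mu)\ge(1-\varepsilon)\int\max_a\mu_av_a(q)\,dq.\tag{12}
$$

#### Step 3: Equilibrium and incentives

*Existence.* Let $\mu^0_a=D_a(\bar V_a)$, and let
$$F=\{\mu\ge\mu^0:L_a(\mu)\le1\text{ for all }a\}.$$
This set is closed. It contains $\mu^0$, because $P_a\le\mu_aV_a$. It is bounded, because (12) gives $(1-\varepsilon)\mu_a\bar V_a\le\sum_jC_j(\bar V_j)$ on $F$.

Choose $\mu\in F$ maximizing $\sum_a\mu_a$. If some $L_a(\mu)<1$, raise $\mu_a$ slightly. Then $L_a$ stays below $1$, and no other $L_j$ increases, by part 2 of Lemma 5.2. This contradicts maximality. So $\mu$ is an equilibrium.

*Incentives and uniqueness.* Let $\mu$ be an equilibrium in which a coalition $S$ reports truthfully, and define $L$ using those reports. Let $\mu'$ be an equilibrium after $S$ changes its reports. A member whose true constraint fails at $\mu'$ does not gain. So assume $L_j(\mu')\le1$ for all $j$. Equality holds for $j\notin S$.

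Since $L_j(\mu)=1$ for all $j$, part 1 of Lemma 5.2 gives $\mu'\le\mu$. If $\mu'=\mu$, nobody gains. Otherwise let $a$ attain the smallest ratio $\kappa=\mu'_a/\mu_a<1$. Part 2 gives $L_a(\mu')\le\kappa<1$, so $a\in S$. It also gives $V_a(\mu')\le V_a(\mu)$, so this member does not gain.

Taking $|S|=1$ proves AIC. Taking $S=\emptyset$ proves uniqueness.

*Efficiency.* For any feasible value vector $V^*$,
$$\sum_a\frac{P_a}{V_a}V_a^*\le\sum_a\mu_aV_a^*\le\int\max_a\mu_av_a(q)\,dq .$$
Together with (12), this is (2). ∎

## References

1. D. Abreu and H. Matsushima. Virtual implementation in iteratively undominated strategies: complete information. *Econometrica*, 1992.
2. S. Afiouni and C. Kroer. Pacing equilibria in abstract mechanisms. arXiv:2609.27285, 2026.
3. G. Aggarwal, A. Badanidiyuru and A. Mehta. Autobidding with constraints. *WINE*, 2019.
4. Y. Alimohammadi, A. Mehta and A. Perlroth. Incentive compatibility in the auto-bidding world. *EC*, 2023. arXiv:2301.13414.
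5. S. Balseiro, Y. Deng, J. Mao, V. Mirrokni and S. Zuo. Robust auction design in the auto-bidding world. *NeurIPS*, 2021.
6. I. Caragiannis and A. Voudouris. The efficiency of resource allocation mechanisms for budget-constrained users. *EC*, 2018.
7. V. Conitzer, C. Kroer, D. Panigrahi, O. Schrijvers, E. Sodomka, N. Stier-Moses and C. Wilkens. Pacing equilibrium in first-price auction markets. *Management Science*, 2022.
8. J. Crémer and R. McLean. Full extraction of the surplus in Bayesian and dominant strategy auctions. *Econometrica*, 1988.
9. Y. Deng, J. Mao, V. Mirrokni and S. Zuo. Towards efficient auctions in an auto-bidding world. *WWW*, 2021.
10. Y. Feng, B. Lucier and A. Slivkins. Strategic budget selection in a competitive autobidding world. *STOC*, 2024.
11. J. Goeree and T. Offerman. The Amsterdam auction. *Econometrica*, 2004.
12. P. Healy and L. Mathevet. Designing stable mechanisms for economic environments. *Theoretical Economics*, 2012.
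13. J. Li and P. Tang. Vulnerabilities of single-round incentive compatibility in auto-bidding. *IJCAI*, 2024.
14. C. Liaw, A. Mehta and A. Perlroth. Efficiency of non-truthful auctions under auto-bidding. arXiv:2207.03630, 2022.
15. C. Liaw, A. Mehta and W. Zhu. Efficiency of non-truthful auctions in auto-bidding with budget constraints. arXiv:2310.09271, 2023.
16. X. Liu, W. Shen and Z. Wang. Mechanism design via market clearing-prices for value maximizers under budget and RoS constraints. arXiv:2602.19085, 2026.
17. A. Mehta. Auction design in an auto-bidding setting: randomization improves efficiency beyond VCG. *WWW*, 2022.
18. V. Mirrokni, S. Muthukrishnan and U. Nadav. Quasi-proportional mechanisms: prior-free revenue maximization. arXiv:0909.5365, 2009.
19. R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.
20. N. K. Thang. Efficiency of proportional mechanisms in online auto-bidding advertising. Preprint.
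21. M. Walker. A simple incentive compatible scheme for attaining Lindahl allocations. *Econometrica*, 1981.
22. Y. Xie, S. Tu, Y. Gao, Y. Zhang and D. Kumar. Computing multi-slot first-price pacing equilibria at scale via entropic smoothing. arXiv:2610.24323, 2026.

## Appendix A: Tightness and Randomized Strategies

The first proposition adapts an argument of Caragiannis and Voudouris [6] to value maximizers.

**Proposition A.1.** Consider any auction, with any message space, that has an equilibrium in every market with $n$ advertisers satisfying Assumption 3.1. For general constraints, its worst-case ratio of optimal to equilibrium liquid welfare is at least $2-1/n$.

*Proof.* Take one single-slot query, with $v_a=1$ and $C_a(V)=V$ for every advertiser. Fix an equilibrium, choose $a$ with $V_a\le1/n$, and put $s=\sum_{j\ne a}V_j\le1-V_a$.

For each $j\ne a$ with $V_j>0$, replace the constraint by $V\mapsto\min\{V_j,MV\}$, where $M\ge1$. The old strategies remain feasible. A deviation that gives $j$ more than $V_j$ at a cost of at most $V_j$ would also have been feasible before. So the profile is still an equilibrium, and its liquid welfare is $s+V_a\le1$.

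Giving each such $j$ probability $V_j/M$ and the rest to $a$ yields liquid welfare $s+1-s/M$. This exceeds the equilibrium welfare by $1-V_a-s/M\ge1-1/n-1/M$. Since the equilibrium welfare is at most $1$, the ratio is at least $2-1/n-1/M$. Let $M\to\infty$. ∎

In a *correlated equilibrium*, a random state $\omega\in\Omega$ selects a strategy profile, jointly measurable in $(\omega,q)$, and each auto-bidder sees its own strategy. The quantities $V_a$ and $P_a$ include the expectation over $\omega$. All constraints hold, and no feasible modification of one's own recommendation increases value. Mixed equilibria are a special case.

**Proposition A.2.** Under Assumption 3.1, every correlated equilibrium of a forecast auction is almost surely one fixed profile from Theorem 4.2.

*Proof.* The proof of Lemma 3.4 works on the query space $\Omega\times Q$, for any class of strategies that contains the $s^\mu$.

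First let $a$ keep its recommended forecasts and vary only its bids. Since $g_a>0$, the unique optimal bid for multiplier $\mu$ is $\mu v_a(q)$ in every state. The other conditions of the lemma hold as in Theorem 4.2. So $b_a=\mu_av_a$ almost surely, for a constant $\mu_a$, and this holds for every $a$.

All bids are now deterministic, so the strategies $(\mu v_a,\mu_{a^+}v_{a^+})$ are available to $a$. A second application of the lemma shows that forecasts are almost surely correct and constraints are tight. ∎
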